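# Memory in Quantum Diffusion: Matching the Forward Path Forces the Reverse Chain to Forget

Claude

*Autonomous unpublished manuscript*

## Abstract

Depolarizing quantum diffusion models train a chain of instruments to reproduce the forward ensembles one stage at a time. Information-calibrated schedules space these stages by the Holevo information that each forward step removes. We ask whether the reverse chain acquires information about its final sample at the corresponding rate, and show that an accurate chain cannot. For every finite or pure-state target, a chain that follows the forward ensembles within trace-Wasserstein error $\varepsilon$, on a grid of mesh $h$, forgets its state exponentially on the noise scale $\varepsilon+h$, up to a remainder $O(\varepsilon)$. As matching and discretization improve, the measurement record up to any fixed positive noise level becomes independent of the generated sample. For pure targets we also prove a bound with absolute constants. When the mean state is maximally mixed on $r$ of $d$ dimensions and $r$ is large, it places the threshold for forgetting at $\varepsilon\asymp r/d$. The results hold for every circuit architecture and training method that produces such a chain.

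## 1 Introduction

Quantum diffusion models divide the preparation of a state ensemble into short denoising stages (Zhang et al., 2024). In the mixed-state model of Kwun et al. (2025), the forward process is depolarization. Each reverse stage measures ancillas, passes on the conditional state, and is trained to match the next forward ensemble. The design suggests that a sample emerges gradually, with each stage refining what it receives.

Anonymous (2027) attaches an information coordinate to this process. If $X$ labels the target state, step $t$ removes

$$\Delta_t=I(X{:}Q_{t-1})-I(X{:}Q_t)$$

nats, and the schedule equalizes these decrements. In classical diffusion, the exact reverse process has the same joint law as the forward one. The decrement is then also what a reverse step decides about the final sample. This suggests our question: **how much has an accurate quantum reverse chain decided about its output when it reaches stage $t$?**

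The answer is almost nothing, until the very end. The register at stage $t$ does hold about $I(X{:}Q_t)$ nats concerning the earlier measurement outcomes. But no measurement branch can move two noisy states apart in Hilbert's projective metric, and undoing depolarization moves every pair apart. We show that a chain can stay on the forward path only by repeatedly merging its samples and drawing new ones.

There are three contributions.

- **Exact matching is measure-and-prepare.** For $m$ target states, any $\binom m2$ consecutive exactly matching steps output a state determined by their own outcomes.
- **Approximate matching forces exponential forgetting.** For finite and pure targets, memory decays on the scale $\varepsilon+h$, which is optimal on fine grids. For finite targets, the reverse information curve therefore tends to zero at every positive noise level.
- **Forgetting has a dimension-free threshold.** For pure targets with mean $\bar\rho$, an explicit bound is governed by $\|\bar\rho\|_\infty(1+d\varepsilon)$. A filtering construction shows that the resulting error scale is sharp.

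## 2 Related work

The time at which a classical diffusion model selects its sample has been studied through speciation, critical windows and conditional entropy (Biroli et al., 2024; Li & Chen, 2024; Handke et al., 2025). For quantum diffusion, Anonymous (2027) shows that local recovery does not determine the generated law. We use that paper's instrument formalism and its Wasserstein stability estimate. Fayad (2026) finds a complete-positivity obstruction to Gaussian score reversal. Bompais et al. (2026) reverse monitored pure-state diffusions using feedback that depends on the tracked state. The instrument chains considered here have no such feedback.

The closest work is Mo et al. (2026). They prove that Haar-random monitored circuits lose input sensitivity at a rate of order $1/d$ per step. They observe similar behavior numerically in trained scrambling-based models, and note that their derivation does not cover trained circuits. For the depolarizing model, we derive forgetting from the training objective alone, for every chain that meets it. In Theorem 4, the number of steps needed does not grow with $d$.

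Our main tool is Birkhoff's contraction theorem (Birkhoff, 1957), applied to probabilistic quantum operations by Reeb et al. (2011). Its use to prove forgetting is familiar from filtering with mixing dynamics (Atar & Zeitouni, 1997). Here the instruments are not assumed to mix. Our collapse statements are also related to the fact that a perfect universal purifier is constant (Kleinmann et al., 2006), but they concern arbitrarily small gains in purity on a prescribed ensemble. The last step of Theorem 4 adapts Doeblin's regeneration argument.

## 3 Path matching and reverse memory

Let $\mu$ be a probability law on $d$-dimensional states whose support $S$ has at least two points. Write

$$\tau=\mathbb I/d,\qquad \mathcal D_\lambda(A)=\lambda A+(1-\lambda)\operatorname{Tr}(A)\tau,\qquad S_\lambda=\mathcal D_\lambda S .$$

Fix a grid $1=\lambda_0>\dots>\lambda_T\ge0$ with mesh $h=\max_t(\lambda_{t-1}-\lambda_t)$. The forward ensemble $\mu_t$ is the law of $\mathcal D_{\lambda_t}x$ for $x\sim\mu$. We write $d_{\rm tr}$ for trace distance and $W$ for the associated 1-Wasserstein distance.

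A *reverse chain* consists of an initial law $\nu_T$ and a fixed finite-outcome instrument for each step. An instrument is a family of completely positive maps $M_w$ with trace-preserving sum. It sends $\sigma$ to $M_w(\sigma)/\operatorname{Tr}M_w(\sigma)$ with probability $\operatorname{Tr}M_w(\sigma)$. Consecutive steps compose to an instrument indexed by their joint record.

Let $\sigma_t\sim\nu_t$ be the conditional state at stage $t$. For $s<t$, let $K_{s,t}(\sigma)$ be the law at stage $s$ when stage $t$ is started from $\sigma$. Define the *path error* and the *memory* by

$$\varepsilon=\max_t W(\nu_t,\mu_t),\qquad \mathfrak m_{s,t}=\mathbb E\,W\big(K_{s,t}(\sigma_t),\nu_s\big).\tag{1}$$

Stagewise distribution matching aims to make $\varepsilon$ small. The memory vanishes exactly when $\sigma_s$ is independent of $\sigma_t$. By convexity, $\mathfrak m_{0,t}$ is nonincreasing in $t$. For comparison, the forward trajectories read backward have memory

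$$\mathfrak d=\mathbb E_{x,x'\sim\mu}\,d_{\rm tr}(x,x')$$

between the endpoint and every stage with $\lambda_t>0$.

**Theorem 1 (Exact matching is measure-and-prepare).** *Suppose $|S|=m$ and $\varepsilon=0$, and let $N=\binom m2$. Every nonzero record map of $N$ consecutive steps sends all the forward states to the same conditional state. Consequently,*

$$\mathfrak m_{0,t}\le\prod_{j=1}^{\lfloor t/N\rfloor}\big(\lambda_{jN}\operatorname{diam}S\big).\tag{2}$$

If no two target states are orthogonal, then $\operatorname{diam}S<1$. Only a bounded number of final steps then influences the sample appreciably, however large $T$ is.

## 4 Approximate matching and reverse information

Theorem 1 does not extend to approximate matching step by step. Once $h\ll\varepsilon$, many consecutive steps may do nothing, and a continuous target has infinitely many pairs of states to merge. The next theorem handles both difficulties.

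**Theorem 2 (Path matching forces exponential forgetting).** *Suppose the states in $S$ have finitely many distinct spectra, as holds for every finite ensemble and every pure-state ensemble. For each $\kappa\in(0,1/4)$ there are $C,c>0$, depending only on $\mu$ and $\kappa$, such that every reverse chain on every grid satisfies*

$$\mathfrak m_{s,t}\le C\varepsilon+C\exp\!\Big(-c\,\frac{\lambda_s-\lambda_t}{\varepsilon+h}\Big)\tag{3}$$

*whenever $s<t$ and $\kappa\le\lambda_t\le1-2\kappa$.*

Appendix B.1 shows that the decay scale is optimal on fine grids. It also shows that neither the additive term nor the spectral hypothesis can be dropped in general.

To express the result in the information coordinate, let $S$ be finite and let $\widehat X$ be the target state nearest to $\sigma_0$, with a fixed rule for ties. The reverse counterpart of $I(X{:}Q_t)$ is the Holevo information

$$\widehat\chi_t=\chi\big(\{\Pr(\widehat X=x),\ \mathbb E[\sigma_t\mid\widehat X=x]\}_{x\in S}\big).$$

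Let $R_t$ consist of the initial state and all outcomes obtained on the way to stage $t$.

**Corollary 3 (Collapse of the reverse information curve).** *For finite $S$ and $u\in(0,1)$, there are $C,c>0$, depending only on $\mu$ and $u$, such that*

$$\widehat\chi_t\le I(\widehat X{:}R_t)\le C\varepsilon+Ce^{-c/(\varepsilon+h)}\qquad\text{whenever }\lambda_t\le1-u.\tag{4}$$

The forward Holevo curve is continuous and strictly increasing in $\lambda$, so the equal-information grid has $h\to0$ as $T\to\infty$. That grid assigns 99% of the information to the first 99% of the reverse steps. By (4), those steps together determine a vanishing amount of information about the output as $\varepsilon\to0$ and $T\to\infty$.

## 5 Dimension-free forgetting and its threshold

The constants in Theorem 2 come from compactness and depend on the ensemble. For pure targets, a separate argument gives absolute constants.

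**Theorem 4 (Dimension-free forgetting).** *Let $\mu$ be supported on pure states, with mean $\bar\rho$. Set*

$$\vartheta=\|\bar\rho\|_\infty(1+d\varepsilon),\qquad u=1-\lambda_t .$$

*For every reverse chain and every integer $1\le n\le u/(4h)$,*

$$\mathfrak m_{0,t}\le2e^{-nu/2}+\frac{122\,n^{3/2}}{u}\sqrt{\vartheta}.\tag{5}$$

For Haar states, or any pure ensemble with maximally mixed mean, $\vartheta=\varepsilon+1/d$. The dependence on $\bar\rho$ is necessary, because noise outside the span of the ensemble can be filtered without disturbing the sample.

**Proposition 5 (Filtering preserves memory).** *Let a finite pure ensemble span a subspace of dimension $r<d$. On every grid with $\lambda_T=0$, there is a chain with*

$$\varepsilon\le r/d,\qquad \mathfrak m_{0,t}=\lambda_t\mathfrak d\quad(1\le t\le T).$$

Consider finite pure ensembles whose mean is maximally mixed on $r<d$ dimensions. Then $\vartheta=1/r+\varepsilon d/r$ and $\mathfrak d\ge1-1/r$. Let $r\to\infty$, $h\to0$ and $\lambda_t\to\lambda\in(0,1)$. Every chain with $\varepsilon=o(r/d)$ has memory tending to zero, whereas a chain with $\varepsilon\le r/d$ has memory tending to $\lambda$.

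## 6 Discussion and conclusion

The decrement $\Delta_t$ describes forward information loss and bounds an attainable recovery error. It does not describe when an accurate instrument chain chooses its sample. Better stagewise matching pushes that choice toward the last steps. In particular,

$$\mathbb E\,W\big(K_{0,t}(\sigma_t),\mu\big)\le\mathfrak m_{0,t}+\varepsilon .$$

The earlier stages of an accurate model can therefore be replaced by the preparation of one fixed state, with no retraining of the remaining stages and little endpoint error.

For the targets covered here, a model that refines a sample gradually must leave this setting. It could pass earlier outcomes to later stages, keep an auxiliary register, or depart from the depolarized ensembles as the filter of Proposition 5 does.

## A Proofs of main results

After two standard estimates, the proofs follow the order of the main text. Zero record maps are omitted, and $f_M(\rho)=M(\rho)/\operatorname{Tr}M(\rho)$. For a nonzero positive map $M$, the denominator is positive on every positive definite input.

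### A.1 Instrument stability and projective contraction

**Stability.** Every instrument kernel $K$, including a composite one, satisfies

$$W(K\alpha,K\alpha')\le3W(\alpha,\alpha').\tag{6}$$

This is due to Anonymous (2027, Lemmas 9, 12 and 13), and we recall the reason. For nonzero $A,B\succeq0$, the triangle inequality gives

$$\operatorname{Tr}(A)\,d_{\rm tr}(A/\operatorname{Tr}A,\,B/\operatorname{Tr}B)\le\|A-B\|_1.\tag{7}$$

Center a 1-Lipschitz function $\varphi$ so that $|\varphi|\le1/2$. By (7), the function $A\mapsto\operatorname{Tr}(A)\varphi(A/\operatorname{Tr}A)$ is $3/2$-Lipschitz in trace norm. Summing over records, using $\sum_w\|M_w(\rho-\sigma)\|_1\le\|\rho-\sigma\|_1$, and applying Kantorovich duality proves (6). In particular,

$$W(K_{s,t}\mu_t,\mu_s)\le4\varepsilon\qquad(s<t).\tag{8}$$

**Contraction.** Hilbert's projective metric on nonzero positive semidefinite matrices is

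$$\mathfrak h(A,B)=\inf\{\log(\beta/\alpha):\ \alpha B\preceq A\preceq\beta B,\ \alpha>0\}.$$

Positive maps do not increase it, and $d_{\rm tr}\le\mathfrak h$ on states. The Birkhoff–Hopf theorem states that a positive map whose image has $\mathfrak h$-diameter $D$ contracts $\mathfrak h$ by the factor $\tanh(D/4)$ (Reeb et al., 2011, Theorem 4).

For $0<r<1$, the eigenvalues of $\mathcal D_r\rho$ lie between $(1-r)/d$ and $r+(1-r)/d$. Thus $D\le2\log(1+rd/(1-r))$, and $\mathcal D_r$ has contraction factor at most

$$\frac{rd}{rd+2(1-r)}\le e^{-2(1-r)/d}.\tag{9}$$

### A.2 Proof of the exact-matching theorem

The first claim is trivial for a block starting at $\lambda=0$. Otherwise, fix a nonzero record map of $N$ steps. Every forward input to a step is positive definite, so the prescribed outcome has positive probability on it. Exact matching therefore makes that outcome send forward states to forward states, and so induces a map $S\to S$.

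Suppose two labels remain distinct through the block. Among the $N+1$ stages, they occupy the same unordered pair $\{x,y\}$ at two levels $0<b<a$. Nonexpansion gives

$$\mathfrak h(\mathcal D_ax,\mathcal D_ay)\le\mathfrak h(\mathcal D_bx,\mathcal D_by).$$

The right side is finite and positive. This contradicts (9) with $r=b/a$.

The output of the block is thus a function of its record. For two inputs in $S_\lambda$, the record laws differ in total variation by at most $\lambda\operatorname{diam}S$. Total-variation contraction coefficients are submultiplicative, and $W$ is at most total variation. This proves (2). □

### A.3 Proof of the forgetting theorem

Put $J=[\kappa,1-\kappa]$. Constants denoted by $C$ depend only on $\mu$ and $\kappa$. We first show that an accurate branch cannot nearly fix two distinct states. A bounded product of accurate branches is then nearly constant, which yields contraction of the kernel.

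#### A.3.1 Linearizing the support constraint

Let $c_{jl}$ be the $l$th power sum of the $j$th spectrum occurring in $S$. On Hermitian matrices, consider the homogeneous polynomial

$$p(y)=\prod_j\sum_{l=2}^d\big(\operatorname{Tr}y^l-c_{jl}(\operatorname{Tr}y)^l\big)^2(\operatorname{Tr}y^2)^{d-l}.$$

It vanishes on $S$. If $p(y)=0$ and $y\ne0$, the term $l=2$ forces $\operatorname{Tr}y\ne0$. Newton's identities then show that $y/\operatorname{Tr}y$ has one of the given spectra.

With $k=\deg p$, we use the Veronese embedding to define

$$E=\operatorname{span}_{\mathbb R}\{x^{\otimes k}:x\in S\},\qquad V=\{y=y^\dagger:\operatorname{Tr}y=1,\ y^{\otimes k}\in E\}.$$

The value $p(y)$ is a linear functional of $y^{\otimes k}$, and this functional vanishes on $E$. Hence $V$ is a compact set of states containing $S$, and

$$y^{\otimes k}\in E\ \Longrightarrow\ y\text{ is a real multiple of a point of }V.\tag{10}$$

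Let $\Pi$ be the Hilbert–Schmidt projection onto $E$. Note that $\dim E\ge2$.

A *branch* is a triple $(b,a,M)$, where $b\le a$ lie in $J$ and $M$ is a positive map with $\operatorname{Tr}M(\tau)=1$. Branches form a compact set. We regard any nonzero positive map between two levels as a branch by rescaling it. Associate with a branch the continuously varying objects

$$g=\mathcal D_a^{-1}M\mathcal D_b,\qquad \bar gx=\frac{gx}{\operatorname{Tr}gx},\qquad B=\Pi g^{\otimes k}|_E,\qquad e=\big\|(1-\Pi)g^{\otimes k}|_E\big\| .$$

For every state $x$ we have $\kappa\tau\preceq\mathcal D_bx\preceq d\tau$, so $\kappa\le\operatorname{Tr}gx\le d$. The *defect* $e$ vanishes exactly when $\bar gV\subseteq V$. We need three estimates.

**(a)** We have $e\le C\ell$, where $\ell=\int\operatorname{dist}(f_M(\mathcal D_bx),S_a)\,d\mu(x)$.

Indeed, $A\mapsto\int\|Ax^{\otimes k}\|\,d\mu$ is a norm on the finite-dimensional space of linear maps from $E$ into the tensor space. Moreover, $\|(1-\Pi)(gx)^{\otimes k}\|\le C\operatorname{dist}(\bar gx,S)$, since $y\mapsto y^{\otimes k}$ is Lipschitz on bounded sets. Finally, $\mathcal D_a$ scales distances by $a\ge\kappa$.

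**(b)** There is $e_0\in(0,1]$ such that $e\le e_0$ implies $M(\tau)\succeq c_0\tau$, where $c_0=\kappa^2/(2d)$.

If $e=0$ and $x\in S$, then $M(\tau)\succeq M(\mathcal D_bx)/d\succeq\kappa^2\tau/d$. Compactness gives the claim.

**(c)** Put $L=d/\kappa$. If $x\in V$, $\mathcal D_by$ is a state and $\operatorname{Tr}gy>0$, then $d_{\rm tr}(\bar gx,\bar gy)\le L\,d_{\rm tr}(x,y)$.

This follows from (7), from $b\le a$, and from $\|M(A)\|_1\le d\|A\|_\infty\le\frac d2\|A\|_1$ for traceless Hermitian $A$.

Finally, set $M_n=M(\mathcal D_{b/a}M)^{n-1}$ and $z_n=\operatorname{Tr}M_n(\tau)$, with $z_0=1$. If $b<a$ or $e=0$, then $z_n>0$. In that case $(b,a,M_n/z_n)$ is a branch with linear map $g^n/z_n$, which we call the $n$th power.

#### A.3.2 Accurate branches cannot fix two states

For non-nilpotent $B$, let $\gamma(B)$ be the ratio of the second largest eigenvalue modulus to the largest, counting algebraic multiplicity. This function is continuous and scale invariant, and $\gamma(B^n)=\gamma(B)^n$.

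**Lemma 6 (Spectral dichotomy).** *If $e=0$, then $B$ is not nilpotent and all its nonzero eigenvalues have the same modulus. Thus $\gamma(B)\in\{0,1\}$.*

*Proof.* The map $g$ preserves $\operatorname{span}V$ and is bijective on $U=g^{d^2}(\operatorname{span}V)$. Put $V'=V\cap U$, which contains $\bar g^{d^2}V$, and let $E'=\operatorname{span}\{x^{\otimes k}:x\in V'\}$. Then $B^{d^2}E\subseteq E'$ and $BE'\subseteq E'$. Since $g^{\otimes k}$ is injective on $U^{\otimes k}$, the restriction $B'=B|_{E'}$ is invertible. Its eigenvalues are exactly the nonzero eigenvalues of $B$.

Given $x\in V'$, choose $y\in U$ with $gy=x$. Injectivity on $U^{\otimes k}$ gives $y^{\otimes k}=B'^{-1}x^{\otimes k}\in E$. By (10), $y$ is a multiple of a point of $V'$. Hence $\bar g$ permutes $V'$.

For $x\in V'$ we have $g^nx=\alpha\,\bar g^nx$ with $\kappa z_n\le\alpha\le dz_n$. Evaluate on a fixed basis of $E'$ consisting of vectors $x^{\otimes k}$. This gives $\|B'^{\,n}\|=O(z_n^k)$ and $\|B'^{-n}\|=O(z_n^{-k})$. The product of these norms is bounded in $n$, so all eigenvalues of $B'$ have the same modulus. □

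**Lemma 7 (Defects accumulate linearly).** *There are $C_1,\eta_0>0$ such that, if $b<a$ and $ne\le\eta_0$, then*

$$z_n^{-k}\big\|(g^n)^{\otimes k}|_E-B^n\big\|\le C_1ne .\tag{11}$$

*In particular, the $n$th power has defect at most $C_1ne$.*

*Proof.* Write $G=g^{\otimes k}$. Compactness of the set of branches gives $C_0\ge1$ with $\|G^j\|\le C_0z_j^k$ for all $j\ge0$. Set $C_1=c_0^{-2k}C_0(C_0+1)$ and $\eta_0=e_0/C_1$. The case $n=1$ is the definition of $e$.

Assume (11) for all positive $j<n$. Then $\|B^j\|\le(C_0+1)z_j^k$, and (b) gives $M_j(\tau)\succeq c_0z_j\tau$. Since $M_{i+j}=M_i\mathcal D_{b/a}M_j$, it follows that $z_{i+j}\ge c_0z_iz_j$ for $i\ge0$ and $0\le j<n$. The cases with a zero index are trivial. Applying this twice, with $z_1=1$, gives $z_n\ge c_0^2z_{n-1-j}z_j$. Now take norms in

$$G^n|_E-B^n=\sum_{j=0}^{n-1}G^{n-1-j}(1-\Pi)G\,B^j .$$

Each summand has norm at most $C_1ez_n^k$. □

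**Lemma 8 (No two approximate fixed points).** *For every $\delta>0$ there is $\eta>0$ with the following property. If $b<a$, $e\le\eta(a-b)$, and $\bar g$ moves each of $x,y\in V$ by at most $\eta$, then $d_{\rm tr}(x,y)\le\delta$.*

*Proof.* Otherwise take counterexamples with $\eta_i\to0$, and pass to a convergent subsequence. The limiting branch has defect zero and fixes two distinct points of $V$. Their tensor powers are independent eigenvectors with positive eigenvalues. Lemma 6 and continuity give $\gamma(B_i)\to1$.

Set $N_i=\lceil\eta_i^{-1/2}/(a_i-b_i)\rceil$. Then

$$N_ie_i\to0,\qquad (N_i-1)(a_i-b_i)\to\infty .$$

Take any integers $1\le n_i\le N_i$. By Lemma 7, every subsequential limit of the $n_i$th powers has defect zero. Its operator $B$ is the limit of the rescaled operators $B_i^{n_i}$. By Lemma 6, every limit point of $\gamma(B_i)^{n_i}$ therefore lies in $\{0,1\}$.

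For $n_i=N_i$, inequality (9) shows that the limiting branch is constant on $V$. Its operator $B$ has rank one, so $\gamma(B_i)^{N_i}\to0$.

Now let $n_i$ be the first integer with $\gamma(B_i)^{n_i}\le1/2$. For large $i$ we have $n_i\le N_i$. Since $\gamma(B_i)\to1$, we get $\gamma(B_i)^{n_i}\to1/2$, a contradiction. □

#### A.3.3 Products of accurate branches collapse

**Lemma 9 (Bounded collapse length).** *For every $\delta>0$ there are $N$ and $\eta>0$ with the following property. Take levels $b_0<\dots<b_N$ in $J$, and positive maps between consecutive levels with nonzero total product. Let $g_{ji}$ and $e_{ji}$ belong to the product from $b_i$ to $b_j$. If $e_{ji}\le\eta(b_j-b_i)$ for all $i<j$, then $\operatorname{diam}\bar g_{N0}V\le\delta$.*

*Proof.* Put $\delta'=\delta/(2L)$, and let $\eta'$ be given by Lemma 8 for $\delta'$. Choose $\xi>0$ with $2(L+1)\xi\le\eta'$ and $4\xi\le\delta'$. Fix a finite $\xi$-net in $V$, and let $N$ be the square of its size. By compactness, choose $\eta\le\eta'$ so that every branch of defect at most $\eta$ maps $V$ within distance $\xi$ of $V$.

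Fix $x,y\in V$. Put $x_0=x$ and $x_j=\bar g_{j0}x$, and define $y_j$ likewise. Each of these points lies within $2\xi$ of the net. By pigeonhole, there are $i<j$ and net points $v,v'$ such that $x_i,x_j$ lie within $2\xi$ of $v$, and $y_i,y_j$ lie within $2\xi$ of $v'$.

By (c), $\bar g_{ji}$ moves $v$ and $v'$ by at most $2(L+1)\xi$. Lemma 8 gives $d_{\rm tr}(v,v')\le\delta'$. Applying (c) to $\bar g_{Ni}$ along $x_i,v,v',y_i$ yields

$$d_{\rm tr}(x_N,y_N)\le L(4\xi+\delta')\le\delta.\qquad\square$$

#### A.3.4 Contraction of the reverse kernel

**Lemma 10 (One-window contraction).** *There is $R\ge1$ such that the following holds. If $b,a\in J$ are grid levels with $a-b\ge R(\varepsilon+h)$, then the kernel $K$ between them satisfies*

$$W(K(\rho),K(\sigma))\le(1-\kappa/2)\,d_{\rm tr}(\rho,\sigma)\qquad(\rho,\sigma\in S_b).$$

*Proof.* Fix $\delta>0$, and take $N,\eta$ from Lemma 9. If $R\ge N(R'+1)$, we can select grid levels $b=b_0<\dots<b_N=a$ whose gaps exceed $R'\varepsilon$.

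Give the records of the window the law $P(w)=\operatorname{Tr}M_w(\tau)$. For the records $w'$ of any subwindow, (8) and $\mathcal D_{b_i}x\succeq\kappa\tau$ imply

$$\sum_{w'}\operatorname{Tr}M_{w'}(\tau)\,\ell_{w'}\le4\varepsilon/\kappa.\tag{12}$$

Every state is at most $d\tau$, so the $P$-marginal of $w'$ is at most $d\operatorname{Tr}M_{w'}(\tau)$. By (a), $\mathbb E_Pe_{ji}\le C\varepsilon$. Markov's inequality shows that the hypothesis of Lemma 9 fails with probability at most $CN^2/(\eta R')$. Choose $R'$ to make this at most $\delta$. Writing $f_w=f_{M_w}$, we obtain $\mathbb E_P\operatorname{diam}f_w(S_b)\le2\delta$.

Choose $v_w\in S_a$ to minimize $r_w=\max_{\rho\in S_b}d_{\rm tr}(f_w\rho,v_w)$. Since $r_w\le\operatorname{diam}f_w(S_b)+\ell_w$,

$$\mathbb E_Pr_w\le2\delta+4\varepsilon/\kappa .$$

Consider the linear map

$$\Lambda_w(A)=\big[M_w(A)-\operatorname{Tr}M_w(A)\,v_w\big]/P(w).$$

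Its values on $S_b$ have trace norm at most $2dr_w$. Expanding in a fixed basis of $\operatorname{span}S$ drawn from $S$ bounds its norm on $\operatorname{span}S_b$ by $Cr_w$. We also have $f_w\rho=v_w+\Lambda_w(\rho)P(w)/\operatorname{Tr}M_w(\rho)$, and

$$\kappa P(w)\le\operatorname{Tr}M_w(\rho)\le dP(w),\qquad |\operatorname{Tr}M_w(\rho-\sigma)|\le dP(w)\,d_{\rm tr}(\rho,\sigma).$$

Hence $d_{\rm tr}(f_w\rho,f_w\sigma)\le Cr_w\,d_{\rm tr}(\rho,\sigma)$ on $S_b$.

Let $\varphi$ be 1-Lipschitz. Since $\operatorname{diam}S_a\le1-\kappa$, we may center it so that $|\varphi|\le(1-\kappa)/2$ on $S_a$. The difference of its expectations under $K(\rho)$ and $K(\sigma)$ is

$$\sum_w\operatorname{Tr}M_w(\rho-\sigma)\,\varphi(f_w\rho)+\sum_w\operatorname{Tr}M_w(\sigma)\big[\varphi(f_w\rho)-\varphi(f_w\sigma)\big].$$

Use $|\varphi(f_w\rho)|\le(1-\kappa)/2+r_w$ and $\sum_w|\operatorname{Tr}M_w(\rho-\sigma)|\le2d_{\rm tr}(\rho,\sigma)$. The difference is then at most

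$$(1-\kappa+C\,\mathbb E_Pr_w)\,d_{\rm tr}(\rho,\sigma).$$

Here $C$ is independent of $\delta$ and $R$, and the hypothesis implies $\varepsilon\le1/R$. Choose $\delta$ small and then $R$ large. □

We now prove Theorem 2. For arbitrary inputs, pass to nearest points of $S_b$ and use (6). Lemma 10 gives

$$W(K(\rho),K(\sigma))\le(1-\tfrac\kappa2)d_{\rm tr}(\rho,\sigma)+4\operatorname{dist}(\rho,S_b)+4\operatorname{dist}(\sigma,S_b).$$

Start two copies of the chain from independent samples of $\nu_t$, and couple them optimally over successive windows. Each copy has expected distance at most $\varepsilon$ from the current forward support. Their expected separation $u_j$ after $j$ windows therefore obeys $u_{j+1}\le(1-\kappa/2)u_j+8\varepsilon$. Thus

$$u_n\le(1-\kappa/2)^n+16\varepsilon/\kappa .$$

Each window can be chosen with width at most $(R+1)(\varepsilon+h)$. The interval $[\lambda_t,\min(\lambda_s,1-\kappa)]$ has length at least $\kappa(\lambda_s-\lambda_t)$, so it contains

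$$n=\Big\lfloor\frac{\kappa(\lambda_s-\lambda_t)}{(R+1)(\varepsilon+h)}\Big\rfloor$$

successive windows. Convexity, together with (6) for the remaining steps, gives $\mathfrak m_{s,t}\le3u_n$. This proves (3). □

### A.4 Proof of the reverse-information corollary

The state $\sigma_t$ is a function of $R_t$, so data processing gives the first inequality in (4).

Let $\delta_S$ be the minimum separation in $S$ and $\mu_{\min}$ the smallest weight. Let $q$ be the conditional law of $\widehat X$ given $R_t$. Under any coupling of $\sigma_0$ with $x\sim\mu$, rounding fails to return $x$ only if $d_{\rm tr}(\sigma_0,x)\ge\delta_S/2$. Hence

$$\mathbb E\,\mathrm{TV}(q,\mu)\le2(\mathfrak m_{0,t}+\varepsilon)/\delta_S .$$

Bounding relative entropy by the chi-squared divergence gives

$$I(\widehat X{:}R_t)\le\mathbb E\,D(q\|\mu)\le\frac{4(\mathfrak m_{0,t}+\varepsilon)}{\mu_{\min}\delta_S}.$$

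Apply Theorem 2 with $\kappa=u/8$. If $\lambda_t<\kappa$ and $h\le1/4$, first use monotonicity of $\mathfrak m_{0,t}$ to pass to a level in $[1/4,1/2]$. If $h>1/4$, enlarging $C$ makes (4) trivial. □

### A.5 Proof of the dimension-free theorem

#### A.5.1 Each record selects a pure state

Consider the composite instrument between grid levels $b<a$, and put $\beta=a-b$. For each record $w$ and each $x\in S$, choose measurably a pure state $\phi_{w,x}$ minimizing

$$\delta_{w,x}=d_{\rm tr}\big(f_w(\mathcal D_bx),\mathcal D_a\phi_{w,x}\big).$$

Let $v_w$ be the projector onto a leading eigenvector of $M_w(\tau)$.

**Lemma 11 (Collapse on the noise component).**

$$(1-b)\sum_w\operatorname{Tr}M_w(\tau)\;\mathbb E_{x\sim\mu}\,d_{\rm tr}(\phi_{w,x},v_w)^2\le8\vartheta/\beta^2 .$$

*Proof.* Fix a record and suppress its index. Let $\omega=M(\tau)$ have eigenvalues $\omega_1\ge\omega_2\ge\cdots$. Set

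$$A_x=bM(x)+(1-b)\omega,\qquad \pi_x=\operatorname{Tr}A_x,\qquad \Gamma=d\|\bar\rho\|_\infty\ge1,$$

$$\bar\pi=\mathbb E\pi_x,\qquad \zeta=\mathbb E\,\pi_x\delta_x,\qquad q=\mathbb E\,d_{\rm tr}(\phi_x,v)^2=\mathbb E(1-\operatorname{Tr}v\phi_x).$$

Summed over records, $\bar\pi$ gives $1$, and $\zeta$ gives at most $4\varepsilon$ by (8). Every projector $Q$ orthogonal to $\phi_x$ satisfies

$$(1-b)\operatorname{Tr}Q\omega\le\operatorname{Tr}QA_x\le\pi_x\big[(1-a)\operatorname{Tr}Q/d+\delta_x\big].\tag{13}$$

First choose $Q$ of rank one with $\operatorname{Tr}Qv=1-\operatorname{Tr}v\phi_x$. Averaging (13), and using $\omega\succeq\omega_1v$ and $\beta\le1-b$, gives

$$\omega_1q\le\bar\pi/d+\zeta/\beta.\tag{14}$$

Next let $P$ project onto the eigenvalues of $\omega$ exceeding $\bar\pi/d$, and let $r$ be its rank. Suppose $r\ge1$. Choose $Q\preceq P$ of rank $r-1$ orthogonal to $\phi_x$. Then

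$$\operatorname{Tr}Q\omega\ge y:=\omega_2+\dots+\omega_r\ge(r-1)\bar\pi/d .$$

Averaging (13) gives $(1-b)y\le(1-a)y+\zeta$. Consequently

$$\operatorname{Tr}P\omega\le\omega_1+\zeta/\beta,\tag{15}$$

and this also holds when $r=0$.

For $A\succeq0$, the decomposition $A=A^{1/2}PA^{1/2}+A^{1/2}P^\perp A^{1/2}$ shows that $\|A\|_\infty\le\operatorname{Tr}PA+\|P^\perp AP^\perp\|_\infty$. Since $M(x)\preceq d\omega$ and $M(\bar\rho)\preceq\Gamma\omega$, we get

$$\mathbb E\|M(x)\|_\infty\le\Gamma\operatorname{Tr}P\omega+\bar\pi .$$

On the other hand, $\|A_x\|_\infty\ge\pi_x(a-\delta_x)$. Together with (15), these bounds give

$$a\bar\pi-\zeta\le b\bar\pi+b\Gamma(\omega_1+\zeta/\beta)+(1-b)\omega_1 .$$

Because $\Gamma\ge1$ and $b+\beta\le1$, it follows that $\beta\bar\pi\le\Gamma(\omega_1+\zeta/\beta)$. Multiply by $q\le1$ and apply (14):

$$\beta\bar\pi q\le\Gamma(\bar\pi/d+2\zeta/\beta).$$

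Sum over records, and use $\bar\pi\ge(1-b)\operatorname{Tr}\omega$ and $\vartheta=\Gamma(\varepsilon+1/d)$. □

#### A.5.2 Regeneration

For $0\le j\le n$, let $b_j$ be the smallest grid level that is at least $\lambda_t+ju/(2n)$. The gaps are at least $u/(4n)$, and $1-b_j\ge u/2$ for $j<n$. Let $F_j$ be the kernel from level $b_j$ to the endpoint. We measure differences of laws in the Kantorovich norm, so $\|\alpha-\alpha'\|=W(\alpha,\alpha')$.

Couple $\sigma_t$ with $x_0\sim\mu$ so that $\mathbb E\,d_{\rm tr}(\sigma_t,\mathcal D_{b_0}x_0)\le\varepsilon$. Given $x_j$, put $\rho_j=\mathcal D_{b_j}x_j$ and proceed as follows, using the instrument from $b_j$ to $b_{j+1}$.

1. Toss an independent coin with heads probability $1-b_j$.
2. Draw a record $w_j$ with probabilities $\operatorname{Tr}M_w(\tau)$ on heads and $\operatorname{Tr}M_w(x_j)$ on tails. Set $y_j=f_{w_j}(\rho_j)$.
3. Given $y_j$, draw $x_{j+1}$ from an optimal coupling of the law of $y_j$ with the forward ensemble at $b_{j+1}$.

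By linearity, $y_j$ has the true output law for input $\rho_j$. Every $x_j$ has law $\mu$, and (8) gives $\mathbb E\,d_{\rm tr}(y_j,\rho_{j+1})\le4\varepsilon$.

Let $H$ be the first index with heads, or $n$ if there is none. Define two random laws by

$$(\Xi,\Xi')=\begin{cases}\big(F_{H+1}(y_H),\ F_{H+1}(\mathcal D_{b_{H+1}}v_{w_H})\big),&H<n,\\ \big(F_n(\rho_n),\ \nu_0\big),&H=n.\end{cases}$$

The index $H$ and the record drawn on heads are independent of $\sigma_t$. Thus $\alpha=\mathbb E[\Xi'\mid\sigma_t]$ is a fixed law. Telescoping gives

$$F_0(\rho_0)-\Xi=\sum_{j<n}\mathbf 1_{H\ge j}\big[F_j(\rho_j)-F_{j+1}(y_j)\big]+\sum_{j<n}\mathbf 1_{H>j}\big[F_{j+1}(y_j)-F_{j+1}(\rho_{j+1})\big].$$

The event $H\ge j$ is determined before coin $j$ is tossed, so the first sum has conditional mean zero given $\sigma_t$. By (6), the second sum has expected norm at most $12n\varepsilon$.

We have $\Pr(H=n)\le e^{-nu/2}$ and $\mathbb E\,\delta_{w_j,x_j}\le4\varepsilon$. The left side of Lemma 11 equals $\mathbb E[\mathbf 1_{\text{heads at }j}\,d_{\rm tr}(\phi_{w_j,x_j},v_{w_j})^2]$. Therefore (6) and Cauchy–Schwarz give

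$$\mathbb E\|\Xi-\Xi'\|\le e^{-nu/2}+12n\varepsilon+3\big[8n\vartheta(4n/u)^2\big]^{1/2}.$$

Adding the telescoping error and the initial error $3\varepsilon$, we obtain

$$\mathbb E\,W(F_0(\sigma_t),\alpha)\le e^{-nu/2}+27n\varepsilon+34n^{3/2}\sqrt\vartheta/u .$$

By convexity, the same bound holds for $W(\nu_0,\alpha)$. The triangle inequality and $\varepsilon\le\sqrt\vartheta$ prove (5). □

### A.6 Proof of the filtering proposition

Let $P$ project onto the span of the ensemble, and put

$$\widetilde\rho_\lambda(x)=\lambda x+(1-\lambda)P^\perp/(d-r).$$

This state is within $r/d$ of $\mathcal D_\lambda x$. Start from $\tau$, and let the first step prepare $\widetilde\rho_{\lambda_{T-1}}(x)$ with $x\sim\mu$.

For a later step from $b$ to $a$, set $c=b(1-a)/(a(1-b))$ and $A=P+\sqrt c\,P^\perp$. Use the instrument

$$M_{\rm keep}(\rho)=A\rho A,\qquad M_y(\rho)=\mu(y)(1-c)\operatorname{Tr}(P^\perp\rho)\,\widetilde\rho_a(y)\quad(y\in S).$$

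Then $M_{\rm keep}(\widetilde\rho_b(x))=(b/a)\widetilde\rho_a(x)$. The label is kept with probability $b/a$ and is otherwise redrawn from $\mu$. Hence $\varepsilon\le r/d$. The endpoint law from label $x$ at stage $t$ is $\lambda_t\delta_x+(1-\lambda_t)\mu$, whose mean distance from $\mu$ is $\lambda_t\mathfrak d$. □

## B Additional theoretical refinements

### B.1 Sharpness of the forgetting theorem

**Proposition 12 (Decay scale, remainder and spectral hypothesis).** *Use the uniform grid with $\lambda_T=0$, and fix $\eta\in(0,1/2]$. Each of the following is achieved by a chain with $\varepsilon\le\eta$.*

1. *For every finite target, $\mathfrak m_{s,t}\ge(\lambda_t\mathfrak d-2\eta)\,e^{-(\lambda_s-\lambda_t)/\eta}$.*
2. *For every finite target of the form $x\otimes\mathbb I/2$, $\mathfrak m_{0,t}\ge\eta$ for $0<t<T$.*
3. *If $\mu$ is the law of $\mathcal D_Ux$, where $x$ is a fixed pure state and $U$ is uniform on $[0,1]$, then $\mathfrak m_{0,t}\ge\lambda_t(\lambda_t\mathfrak d-2\eta)$.*

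*Proof.* Start each chain from $\tau$. Suppose each step either keeps its input or replaces it, with all choices independent of the input. If $\theta_{s,t}$ is the probability of no replacement between stages $t$ and $s$, then $K_{s,t}(\sigma)-\nu_s=\theta_{s,t}(\delta_\sigma-\nu_t)$. Therefore

$$\mathfrak m_{s,t}\ge\theta_{s,t}(\lambda_t\mathfrak d-2\varepsilon).\tag{16}$$

For part 1, keep the input with probability $\eta/(\eta+h)$, and otherwise draw from the next forward ensemble. The expected number of steps since the last draw is at most $\eta/h$, so $\varepsilon\le\eta$. Also $\theta_{s,t}\ge e^{-(\lambda_s-\lambda_t)/\eta}$. Apply (16).

For part 2, redraw the first factor at every step. At the first step, set the second factor to $(\mathbb I\pm2\eta Z)/2$ with a fair sign, and leave it unchanged thereafter. The path error is at most $\eta$, and the second factor alone has memory $\eta$.

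For part 3, in a step from $b$ to $a$, keep the input with probability $b/a$. Otherwise prepare $\mathcal D_{U'}x$ with $U'$ uniform on $[b,a]$. This reproduces every forward ensemble and has $\theta_{0,t}=\lambda_t$. Rounding $U'$ to a finite $\eta$-net gives finite-outcome instruments with $\varepsilon\le\eta$. Apply (16). □

### B.2 Scope and limitations

The theorems assume matching along the path and make no claim about models trained only at the endpoint. Steps may use arbitrary fresh ancillas and internal feedback, but only the system state passes between them.

The constants in Theorem 2 are not computed, and Proposition 5 shows that they cannot be uniform over all ensembles and dimensions. Theorem 4 is explicit but is informative only when $\|\bar\rho\|_\infty$ is small. Neither gives a useful numerical bound for the one- and four-qubit experiments of Anonymous (2027), and no experiments are reported here.
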